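# Small Linear Programs Are Weak for the Undirected Steiner Tree Problem and for Symmetric Minimum-Energy Multicasting

Claude

*Autonomous unpublished manuscript*

Multi-commodity flow models give strong bounds for multicast problems, but they contain one copy of the network for every destination. We ask whether a model of nearly the size of the network can be comparably strong when costs are symmetric. We consider all linear programs whose constraints do not depend on the numerical costs. For the undirected Steiner tree problem on a complete graph with k+1 terminals and n ≥ k Steiner nodes, k large, we prove that an integrality gap of at most k^κ requires n²k^κ/ln²n inequalities. Here κ > 0 is a small absolute constant. The proof shows that every such program contains a multi-commodity flow with few commodities, and that few commodities cannot certify connectivity. For minimum-energy multicasting with symmetric power requirements, we obtain the optimal dependence on k. There are networks with k destinations and m links, m at least a fixed power of k, on which a gap of g ≤ k requires Ω(km/(g log m)³) inequalities. In this range, the strongest flow model of Bauer, Haugland and Yuan has optimal worst-case size, up to polylogarithmic factors, among all models with polylogarithmic gap.

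Keywords: ad hoc networks; multicasting; Steiner tree; extended formulations; integrality gap

## 1 INTRODUCTION

A device in a wireless network reaches every receiver within its range by a single transmission. The Minimum-Energy Multicast Problem (MEMP) asks for transmission powers of least total value that let a source reach k given destinations. Its wired counterpart, in which every link is paid for separately, is the Steiner tree problem. In both problems, a link usually costs the same in either direction.

Bauer et al. [2] compared a sequence of integer programming models for MEMP, starting from the single-commodity model of Das et al. [7]. Their experiments expose a conflict between size and strength. The single-commodity relaxation is small but very weak. Their strongest flow model, **F2**, is almost exact on the small instances tested. However, it has Θ(km) inequalities on a network with m links, and even its continuous relaxation could not be solved for large multicast groups. The flow models of the Steiner tree problem [16] have the same size. It is natural to ask whether some other model is both small and strong.

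Computational hardness does not settle this question. The undirected flow relaxation of the Steiner tree problem has gap at most 2 [8], and a tree within factor 2 of optimal can be found in nearly linear time [12].

Lower bounds on the size of linear programs go back to Yannakakis [17], and were extended to approximate formulations by Braun et al. [3]. For connectivity problems, the classical combinatorial technique is of little use [11]. Pokutta [15] studied spanning tree formulations that are invariant under relabeling of the nodes. Recently, Pelleriti and Pokutta [14] proved that every exact description of the spanning tree polytope has Ω(n³/log⁷n) inequalities. Size bounds for approximating the directed Steiner tree problem are given in [18]. To our knowledge, no superlinear bound was known for undirected Steiner tree formulations with gap 2, or with any larger gap.

The contributions of this paper are the following.

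1. On a complete graph with k+1 terminals and n ≥ k Steiner nodes, k large, a Steiner tree formulation with gap at most k^κ needs n²k^κ/ln²n inequalities (Theorem 10). Taking k = n shows that every formulation of nearly linear size has polynomial gap.
2. Behind this bound is a structural result (Proposition 8). When n is at least a fixed power of k, an arbitrary formulation with R inequalities yields a system of O(1 + R log²n/n²) commodities that certifies every terminal cut.
3. For symmetric MEMP, gap g ≤ k requires Ω(km/(g log m)³) inequalities on suitable networks with m at least a fixed power of k (Theorem 7). Since **F2** has gap O(log k), its size is nearly optimal in this range.

The hard instances have many relay nodes, and the wireless ones are neither complete nor Euclidean. We make no claim about broadcasting.

Section 2 defines the models and the notion of a formulation. Section 3 develops a restriction lemma that is used in both lower bounds. Section 4 treats MEMP, and Section 5 the Steiner tree problem. Section 6 concludes.

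## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$. All implicit constants are absolute.

A *network* consists of a connected undirected graph with $m$ links, a source $i_0$, a set $D$ of $k$ destinations, and an ordering $\pi_i$ of the neighbors of every node $i$. A cost vector $c\ge0$ is *admissible* if $c_{ij}=c_{ji}$ and $c_{(i\ell)}:=c_{i,\pi_i(\ell)}$ is non-decreasing in $\ell$. A node transmitting at level $\ell$ pays $c_{(i\ell)}$ and reaches $\pi_i(1),\dots,\pi_i(\ell)$. A solution of MEMP assigns levels to some of the nodes so that all destinations are reachable from $i_0$. The model of [2] is

$$
\begin{aligned}
[\mathbf{F2}]\quad \min\ & \sum_{i,\ell}c_{(i\ell)}y_{(i\ell)}\\
\text{s.t. }& \sum_{\ell'\ge\ell}f^t_{(i\ell')}\le\sum_{\ell'\ge\ell}y_{(i\ell')} &&\forall i,\ \ell,\ t\in D,\\
& f^t\text{ is a unit flow from } i_0\text{ to } t &&\forall t\in D,\\
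& y\text{ binary.}
\end{aligned}
$$

In the Steiner tree problem, the solutions are the trees containing $D\cup\{i_0\}$, and all non-negative edge costs are admissible.

For either problem, a *formulation of size $R$* consists of

- a polyhedron $Q$ described by $R$ inequalities and any number of variables and equations,
- a point $q_T\in Q$ for every solution $T$, and
- an affine function $\varphi_c$ for every admissible $c$, such that $\varphi_c(q_T)$ equals the cost $c(T)$ for all $T$.

Let $\zeta(c)=\inf_Q\varphi_c$ and $\zeta^*(c)=\min_Tc(T)$. The formulation has *gap at most $g$* if $\zeta(c)\ge\zeta^*(c)/g$ for all admissible $c$.

The continuous relaxations of the models **F1**, **F2**, **C1**, **C2** and **S** in [2] are formulations in this sense. The polyhedron may depend on the network in any way, including the orderings, but not on the numerical costs. Some restriction of this kind is necessary, since otherwise one inequality could state the optimal value.

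The following benchmark combines known results. The reduction to node-weighted Steiner trees follows the approach of Caragiannis et al. [4].

**Proposition 1** *For $k\ge2$, the relaxation of* **F2** *has size $O(km)$ and gap $O(\log k)$.*

**Proof.** The size is immediate. Form a bipartite graph from the nodes of the network, with weight zero, and the pairs $(i,\ell)$, with weight $c_{(i\ell)}$. Join $(i,\ell)$ to $i$ and to $\pi_i(1),\dots,\pi_i(\ell)$.

Suppose that a set $X$ of pairs separates a destination from $i_0$, and let $S$ be the set of nodes on the side of $i_0$. Then $X$ contains every $(i,\ell)$ with $i\in S$ that reaches a node outside $S$. The capacity constraints therefore give $y(X)\ge1$. Hence $y$ is feasible in the cut relaxation of the node-weighted Steiner tree problem, which has gap $O(\log k)$ [10].

Root a tree of weight $O(\log k)\zeta(c)$ at $i_0$. For each pair $(i,\ell)$ in the tree, let its parent transmit to $i$, unless the parent is $i$, and let $i$ transmit at level at least $\ell$. By symmetry this costs at most $2c_{(i\ell)}$, and all destinations are reached. □

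## 3 RESTRICTING A FORMULATION TO A RANDOM SUBNETWORK

Both lower bounds use the following setting, where $n$ is sufficiently large and $L\le n^{1/1000}$.

There are admissible costs $c_{\rho,x}$ with $\zeta^*(c_{\rho,x})\ge1$, indexed by $x\in\{0,1\}^n$ and by a *row* $\rho$ from a finite set. There are solutions $T=T(O,\gamma)$, indexed by a *type* $O$ and a sequence $\gamma$ of $L$ distinct elements of $[n]$. Let $\Gamma$ be the set of entries of $\gamma$. The cost $c_{\rho,x}(T)$ depends on $x$ only through the restriction $\xi=x_\Gamma$. We denote it by $M_{\rho,O}(\xi)$, and assume that it is at most $2L$.

Fix a formulation with gap at most $g$ and size $R$, where $R+1\le n^{2.1}$. Put

$$\delta=1/g,\qquad \tau=n^{-1/20},\qquad \varepsilon=n^{-1/40}.$$

The first lemma is the usual factorization [3, 17], with a normalization.

**Lemma 2** *There are functions $a_{r,\rho}:\{0,1\}^n\to[n^{-4},2]$ and numbers $b_r(T)\ge0$, for $r=0,\dots,R$, such that for all $\rho$, $x$ and $T=T(O,\gamma)$,*

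$$\Big|c_{\rho,x}(T)-\delta-\sum_ra_{r,\rho}(x)\,b_r(T)\Big|\le1/n. \tag{1}$$

**Proof.** For $c=c_{\rho,x}$ we have $\varphi_c\ge\delta$ on $Q$. By Farkas' lemma, $\varphi_c-\delta$ equals, on $Q$, a non-negative constant plus a non-negative combination of the $R$ slacks. Evaluating at $q_T$ gives (1) without error and with $a_{r,\rho}\ge0$.

Scale each term so that $\max_{\rho,x}a_{r,\rho}(x)=1$, or put $b_r=0$ if this maximum is zero. Then $b_r(T)\le2L$. Adding $n^{-4}$ to every $a_{r,\rho}$ changes the sum by at most $2Ln^{2.1-4}\le1/n$. □

For $J\subseteq[n]$, let $\chi_J(x)=\prod_{i\in J}(2x_i-1)$ and $\hat a(J)=\mathbb E[a\chi_J]$, where $x$ is uniform. The next estimate is standard.

**Lemma 3** *If $a:\{0,1\}^n\to[n^{-4},2]$ has mean $\mu$, then $\sum_{|J|\le d}\hat a(J)^2\le e^{10}\mu^2\ln^dn$.*

**Proof.** The hypercontractive inequality [13, Chapter 9] states that $\sum_J\theta^{|J|}\hat a(J)^2\le\|a\|_{1+\theta}^2$ for $0\le\theta\le1$. The right-hand side is at most $\mu^2(2/\mu)^{2\theta}$. Take $\theta=1/\ln n$. □

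Let $\mu_{r,\rho}$ be the mean of $a_{r,\rho}$. Let $I_{r,\rho}$ be the union of all $J$ with $|J|\le20$ and $|\hat a_{r,\rho}(J)|\ge\tau\mu_{r,\rho}$. By Lemma 3, $|I_{r,\rho}|\le n^{0.11}$.

Call $\gamma\in[n]^L$ *good* for a set $\mathcal P$ of rows if its entries are distinct and, for every $r$,

- $|\Gamma\cap\bigcup_{\rho\in\mathcal P}I_{r,\rho}|\le2$, and
- $\sum_{J\subseteq\Gamma,\,|J|>20}|\hat a_{r,\rho}(J)|\le n^{-5}$ for every $\rho\in\mathcal P$.

On a good sequence, every term of (1) essentially depends on at most two coordinates. The argument adapts the random restriction of Chan et al. [5]. Choosing a solution at random after the factorization is fixed is also a feature of [14].

**Lemma 4** *(a) If $|\mathcal P|\le L$, then a uniform $\gamma\in[n]^L$ is good for $\mathcal P$ with probability at least $1-n^{-1/3}$.*

*(b) Let $\gamma$ be good for $\{\rho\}$. Choose any sets $\Gamma_r$ with $\Gamma\cap I_{r,\rho}\subseteq\Gamma_r\subseteq\Gamma$, and put $\tilde a_{r,\rho}(\xi)=\mathbb E[a_{r,\rho}\mid x_{\Gamma_r}=\xi_{\Gamma_r}]$. Then, for all $O$ and $\xi$,*

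$$\Big|M_{\rho,O}(\xi)-\delta-\sum_rb_r(T)\,\tilde a_{r,\rho}(\xi)\Big|\le\varepsilon. \tag{2}$$

**Proof.** (a) A repeated entry has probability at most $L^2/n$. The probability that, for some $r$, three entries lie in $\bigcup_\rho I_{r,\rho}$ is at most $n^{2.1}(L^2n^{-0.89})^3\le n^{-1/2}$.

A fixed set of size $j$ lies in $\Gamma$ with probability at most $(L/n)^j$. By Cauchy–Schwarz, $\sum_{|J|=j}|\hat a_{r,\rho}(J)|\le2n^{j/2}$. The sum in the second condition thus has expectation at most $2\sum_{j>20}(L/\sqrt n)^j\le n^{-10}$. Markov's inequality and a union bound over $r$ and $\rho$ complete the argument.

(b) Condition (1) on $x_\Gamma=\xi$. The difference between $\mathbb E[a_{r,\rho}\mid x_\Gamma=\xi]$ and $\tilde a_{r,\rho}(\xi)$ consists of the Fourier terms with $J\subseteq\Gamma$ and $J\not\subseteq\Gamma_r$. No such $J$ is contained in $I_{r,\rho}$. The difference is therefore at most $((L+1)^{20}\tau+1/n)\mu_{r,\rho}$ in absolute value. Averaging (1) gives $\sum_rb_r(T)\mu_{r,\rho}\le2L+1$. The total error is $O(n^{-0.029})\le\varepsilon$. □

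## 4 A LOWER BOUND FOR MINIMUM-ENERGY MULTICASTING

### 4.1 The Network

Let $k\ge2$, $1\le g\le k$ and $n\ge k^A$, where $A$ is a sufficiently large constant. Start from a graph with nodes $i_0$, $u_1,\dots,u_n$, $w_1,\dots,w_n$ and $D=[k]$. Its edges are all pairs $i_0u_i$, $u_iw_j$ and $w_js$, where $s\in D$. Replace each edge by a path of five links. The resulting network has $m=\Theta(n^2)$ links.

Given node weights $\omega$ and edge lengths $\lambda$ in the original graph, give the five links replacing $vv'$ the costs

$$\omega_v/2,\quad 0,\quad \lambda_{vv'},\quad 0,\quad \omega_{v'}/2 .$$

Each new node is incident to exactly one of the two links that are always free, and lists it first. All links at an original node have equal cost, so its ordering is arbitrary. All these costs are thus admissible for one fixed network.

The rows are the destinations. For row $t$ and $x\in\{0,1\}^n$, let $\omega_{u_i}=x_i$, let all other weights be zero, and put

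$$\lambda_{i_0u_i}=0,\qquad \lambda_{u_iw_j}=(1-x_i)x_j,\qquad \lambda_{w_js}=\big|x_j-[s=t]\big| .$$

A path from $i_0$ to $t$ either passes through a node of weight one, or enters $\{t\}\cup\{w_j:x_j=1\}$ along an edge of length one. Hence $\zeta^*\ge1$.

There is only one type, and $L=k+1$. For $\gamma=(\gamma_0,\dots,\gamma_k)$, the solution $T$ sends the message from $i_0$ to $u_{\gamma_0}$, from there to every $w_{\gamma_s}$, and from $w_{\gamma_s}$ to $s$. The node $u_{\gamma_0}$ pays only once for its $k$ receivers. With $\xi_s=x_{\gamma_s}$, the cost is

$$M_t(\xi)=\xi_0+(1-\xi_0)\sum_{s\in D}\xi_s+\sum_{s\in D}\big|\xi_s-[s=t]\big| .$$

### 4.2 Counting the Inequalities

For distinct $i,j\in[n]$, write $a^{\alpha\beta}_{r,t}=\mathbb E[a_{r,t}\mid x_i=\alpha,\ x_j=\beta]$. We say that $r$ *serves* the triple $(t,i,j)$ if

$$a^{10}_{r,t}-a^{00}_{r,t}-a^{11}_{r,t}>\frac\delta8\Big(\mu_{r,t}+\sum_{s\in D}a^{10}_{r,s}\Big). \tag{3}$$

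Such a term plays the part of a flow variable for commodity $t$ on the edge $u_iw_j$.

**Lemma 5** *At least $kn^2/4$ triples are served.*

**Proof.** Let $\gamma$ be good for $D$, and apply Lemma 4(b) with $\Gamma_r=\Gamma\cap\bigcup_sI_{r,s}$. The sets $\mathcal R_t=\{r:\Gamma_r=\{\gamma_0,\gamma_t\}\}$ are pairwise disjoint.

Fix $t$. Let $\xi^{\alpha\beta}$ have $\xi_0=\alpha$, $\xi_t=\beta$ and zeros elsewhere. Then $M_t(\xi^{10})=2$, and $M_t=1$ at the other three patterns. By (2),

$$\sum_rb_r(T)\big(\tilde a_{r,t}(\xi^{10})-\tilde a_{r,t}(\xi^{00})-\tilde a_{r,t}(\xi^{11})\big)\ge\delta-3\varepsilon>\tfrac34\delta. \tag{4}$$

If $r\notin\mathcal R_t$, then $\tilde a_{r,t}$ is independent of $\xi_0$ or of $\xi_t$, so its term in (4) is non-positive. Thus (4) holds with the sum restricted to $\mathcal R_t$. Averaging (2) over the four patterns gives $\sum_{r\in\mathcal R_t}b_r(T)\mu_{r,t}\le2$.

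The pattern $\xi^{10}$ does not depend on $t$, and (2) gives $\sum_r\sum_sb_r(T)\tilde a_{r,s}(\xi^{10})\le2k$. For at least $k/2$ destinations $t$, the part of this sum with $r\in\mathcal R_t$ is at most 4. For each such $t$, some $r\in\mathcal R_t$ serves $(t,\gamma_0,\gamma_t)$, since otherwise the restricted sum in (4) would be at most $\frac\delta8(2+4)$.

For uniform $\gamma$, the expected number of $t$ such that $(t,\gamma_0,\gamma_t)$ is served is therefore at least $k/4$. This expectation is the number of served triples divided by $n^2$. □

**Lemma 6** *Each $r$ serves $O(g^3\log^3n)$ triples.*

**Proof.** The left-hand side of (3) is at most $4|\hat a_{r,t}(\{i,j\})|$. By Lemma 3, each $t$ occurs in $O(g^2\log^2n)$ triples served by $r$.

Draw $(t,x)$ with probability proportional to $a_{r,t}(x)$, and let $E_{ij}$ be the event that $x_i=1$ and $x_j=0$. By (3), a served triple satisfies $\Pr(t\mid E_{ij})>\delta/8$. In particular, each pair $(i,j)$ occurs in at most $8g$ served triples.

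In this distribution, call $i$ *biased* if $|\mathbb E\chi_{\{i\}}|>1/4$. Lemma 3, applied to $\bar a=\frac1k\sum_ta_{r,t}$, shows that $O(\log n)$ indices are biased. Let $\mathcal E$ consist of the certain event and the events $x_i=0$ and $x_i=1$ for biased $i$. We claim that for all but $O(\log^2n)$ pairs, some $E\in\mathcal E$ contains $E_{ij}$ and satisfies $\Pr(E_{ij}\mid E)\ge1/16$.

If neither index is biased, then $\Pr(E_{ij})\ge1/16$ unless $|\mathbb E\chi_{\{i,j\}}|>1/4$. By Lemma 3, the latter holds for $O(\log^2n)$ pairs. If $i$ is biased, apply Lemma 3 to $\bar a$ with $x_i$ fixed to 1. All but $O(\log n)$ indices $j$ then satisfy $\Pr(x_j=0\mid x_i=1)\ge1/4$. The case of biased $j$ is symmetric. This proves the claim.

The exceptional pairs occur in $O(g\log^2n)$ served triples. In every other served triple, $\Pr(t\mid E)>\delta/128$ for some $E\in\mathcal E$. This leaves $O(g\log n)$ choices of $t$, and the lemma follows. □

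Lemmas 5 and 6 give $R+1=\Omega(kn^2/(g\log n)^3)$. The same bound is trivial if $R+1>n^{2.1}$. We have proved the following.

**Theorem 7** *There is a constant $A$ such that, for all $k\ge2$ and $n\ge k^A$, some network with $k$ destinations and $m=\Theta(n^2)$ links has the following property. For $1\le g\le k$, every formulation of symmetric MEMP with gap at most $g$ has size $\Omega\big(km/(g\log m)^3\big)$.*

## 5 A LOWER BOUND FOR THE STEINER TREE PROBLEM

### 5.1 Flow Systems

Section 4 relies on a node that serves many receivers for one payment. The Steiner tree problem has no such node, and requires a different argument.

For an ordering $O=(t_1,\dots,t_k)$ of $D$, an *interval* is a set of consecutive elements. A *flow system* with $K$ commodities and gap $g$ consists of

- a vector $\Delta_O(t)\in[-2,2]^K$ for every ordering $O$ and every $t\in D$, and
- a vector $\sigma(C)\in[-1,1]^K$ for every non-empty $C\subseteq D$.

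We write $\Delta_O(X)=\sum_{t\in X}\Delta_O(t)$. We require that $\sigma$ takes at most $k^{5K}$ values, and that for all $C$, all $O$ and all intervals $I$ of $O$,

$$|\langle\sigma(C),\Delta_O(I)\rangle|\le3, \tag{5}$$

$$\langle\sigma(C),\Delta_O(C)\rangle\ge\frac1{2g}. \tag{6}$$

The vector $\Delta_O(t)$ lists the demands of $t$ when the tree is a path visiting the terminals in the order $O$. The vector $\sigma(C)$ combines the commodities into a single flow. By (5), this flow needs only constant capacity along the path. By (6), it sends a definite amount into $C$.

If $C$ ranged only over singletons, $O(\log k)$ commodities would suffice. One can take nearly orthogonal sign vectors $v_t$, and put $\sigma(\{t\})=v_t/K$ and $\Delta_O(t_j)=v_{t_j}-v_{t_{j+1}}$, with $v_{t_{k+1}}=0$. The lower bound must therefore use larger sets.

**Proposition 8** *Let $k$ be sufficiently large, $n\ge k^A$ and $1\le g\le k$, where $A$ is a sufficiently large constant. Consider a formulation of size $R$ and gap at most $g$ for the complete graph on $\{i_0\}\cup D\cup[n]$, and put*

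$$N=2+\big\lfloor24e^{10}(R+1)\ln^2n/n^2\big\rfloor .$$

*If $N\le k$, then there is a flow system with gap $g$ and fewer than $N$ commodities.*

**Proposition 9** *There is a constant $B$ such that every flow system with $K$ commodities and gap $g\ge1$ satisfies $k\le(2Kg)^B$.*

These propositions are proved in Sections 5.2 and 5.3. They imply our main result.

**Theorem 10** *There are constants $\kappa>0$ and $k_0$ such that the following holds for $k_0\le k\le n$. On the complete graph with $k+1$ terminals and $n$ Steiner nodes, every formulation of the undirected Steiner tree problem with gap at most $k^\kappa$ has size at least $n^2k^\kappa/\ln^2n$.*

**Proof.** Keep $k'=\lfloor k^{1/A}\rfloor$ destinations. Treat the others as copies of $i_0$, joined to it by edges of cost zero that are added to every tree. This gives a formulation for $k'$ destinations, with no larger size or gap.

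Let $\kappa=1/(4AB)$, and suppose that $R<n^2k^\kappa/\ln^2n$. Then $N=O(k^\kappa)$, so both $N$ and $g=k^\kappa$ are at most $k'$ for large $k$. Propositions 8 and 9 give $k'=O(k^{2\kappa B})=O(k^{1/(2A)})$, which is false for large $k$. □

### 5.2 Extracting the Commodities

We prove Proposition 8. The hypothesis $N\le k$ implies $R+1\le n^{2.1}$. Put $q=k^{16}$ and $L=2kq^2$. For large $A$ we have $L\le n^{1/1000}$ and $5L\varepsilon\le\delta/8$.

The rows are the non-empty sets $C\subseteq D$. Under $c_{C,x}$, an edge costs one if exactly one of its ends lies in $C\cup\{i:x_i=1\}$, and zero otherwise. Thus $\zeta^*\ge1$.

The types are the orderings $O=(t_1,\dots,t_k)$, and we put $t_0=i_0$. The tree $T(O,\gamma)$ is a path through $t_0,\dots,t_k$ that visits the entries of $\gamma$ in order, with $2q^2$ of them between consecutive terminals. The part from $t_{j-1}$ to $t_j$ is *segment* $j$. Its edges between Steiner nodes are called *inner* edges. They are denoted by $e_{j,1},\dots,e_{j,2q^2-1}$, and are oriented away from $i_0$. The other $2k$ edges are *end* edges.

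**Defining a flow.** Fix $C$ and $O$, and let $\gamma$ be good for $\{C\}$. Apply Lemma 4(b) with $\Gamma_r=\Gamma\cap I_{r,C}$. The costs at the constant patterns $\mathbf 0$ and $\mathbf 1$ add up to $2k$, so

$$\sum_rb_r(T)\big(\tilde a_{r,C}(\mathbf 0)+\tilde a_{r,C}(\mathbf 1)\big)\le2k. \tag{7}$$

For an inner edge $e=(u,w)$, collect the terms with $\Gamma_r=\{u,w\}$:

$$G_e^{\alpha\beta}=\sum_{r:\ u,w\in I_{r,C}}b_r(T)\,\mathbb E[a_{r,C}\mid x_u=\alpha,\ x_w=\beta].$$

Define $X_e=\min\{G_e^{10},2\}-1\in[-1,1]$. If $\gamma$ is not good for $\{C\}$, put $X_e=0$. We write $X_{j,i}$ for the value on $e_{j,i}$.

**Lemma 11** *If $\gamma$ is good for $\{C\}$, then*

$$\sum_e|1+X_e-G_e^{10}|\le3k, \tag{8}$$

$$\sum_jX_{j,i}\big([t_j\in C]-[t_{j-1}\in C]\big)\ge\tfrac78\delta\quad\text{for every } i, \tag{9}$$

$$\sum_{j,i}|X_{j,i+1}-X_{j,i}|\le4k. \tag{10}$$

**Proof.** Take the mixed difference of (2) in the coordinates $u$ and $w$. Only the terms of $G_e$ remain, so

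$$|G_e^{10}+G_e^{01}-G_e^{00}-G_e^{11}-2|\le4\varepsilon .$$

Hence $0\le G_e^{10}-1-X_e\le G_e^{00}+G_e^{11}+4\varepsilon$. Each $r$ contributes to at most one $G_e$, so (7) gives (8).

The same estimate gives $G_e^{01}\ge1-X_e-4\varepsilon$. Consequently $G_e^{\alpha\beta}\ge|\alpha-\beta|+X_e(\alpha-\beta)-4\varepsilon$ for all bits $\alpha,\beta$. Insert this in (2), discard the other terms, which are non-negative, and cancel the cost of the inner edges. With $M^{\rm end}(\xi)\in[0,2k]$ denoting the cost of the end edges, we obtain

$$\sum_{e=(u,w)}X_e(\xi_u-\xi_w)\le M^{\rm end}(\xi)-\tfrac78\delta\qquad\text{for all }\xi. \tag{11}$$

For (9), give the nodes of segment $j$ the value $[t_{j-1}\in C]$ before the edge $e_{j,i}$, and $[t_j\in C]$ after it. Then $M^{\rm end}=0$.

For (10), note that the left-hand side of (11) is a linear form in $\xi$ whose coefficients sum to zero. By (11), its positive coefficients sum to at most $2k$. The absolute values of the coefficients thus sum to at most $4k$, and the differences in (10) are among these coefficients. □

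The $q^2$ edges $e_{j,i}$ with odd $i$ are pairwise disjoint. For uniform $\gamma\in[n]^L$, define

$$F(C;O,j)=q^{-2}\sum_{i\text{ odd}}\mathbb E\,X_{j,i}\in[-1,1].$$

We regard $F$ as a matrix with rows $C$ and columns $(O,j)$. By (9) and Lemma 4(a),

$$\sum_jF(C;O,j)\big([t_j\in C]-[t_{j-1}\in C]\big)\ge\tfrac34\delta. \tag{12}$$

The next lemma is the central step. The flow varies slowly along a segment, so its mean can be read from one typical edge. On that edge, only few inequalities carry it.

**Lemma 12** *Every $N\times N$ submatrix of $F$ is within spectral distance $6k^{-6}$ of a singular matrix.*

**Proof.** Let $\mathcal P$ be the set of its rows. For an ordered pair $e\in[n]^2$, put

$$F^e(C;O,j)=q^{-2}\sum_{i\text{ odd}}\mathbb E[X_{j,i}\mid e_{j,i}=e].$$

*Step 1: $F^e$ is close to $F$ for uniform $e$.* Fix an entry. Divide the odd edges of segment $j$ into $q$ consecutive groups of $q$ edges. Let $X'_i$ be the value of $X$ on the first edge of the group containing $e_{j,i}$. By (10), the average of $|X_{j,i}-X'_i|$ over odd $i$ is at most $4k/q$.

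Within a group, $X'_i$ is one random variable, and the edges are independent. Its centered conditional expectations given the individual edges are orthogonal. Hence the variances of $\mathbb E[X'_i\mid e_{j,i}]$ sum to at most one over the group. By Cauchy–Schwarz and the triangle inequality,

$$\mathbb E_e\big|F^e(C;O,j)-F(C;O,j)\big|\le q^{-1/2}+8k/q. \tag{13}$$

*Step 2: few terms belong to a typical edge.* Put $\bar\mu_r=\sum_{C\in\mathcal P}\mu_{r,C}$. Say that $r$ *owns* $e=(u,w)$ if $u\ne w$ and

$$\Big|\sum_{C\in\mathcal P}\hat a_{r,C}(\{u,w\})\Big|>\bar\mu_r/2 .$$

By Lemma 3, applied to the average of the $a_{r,C}$, each $r$ owns at most $8e^{10}\ln^2n$ ordered pairs. With probability at least $2/3$, a uniform $e$ therefore has at most $N-2$ owners.

Let $W_e$ be the sum defining $G_e^{10}$, restricted to the owners of $e$. We use this formula whenever the entries of $\gamma$ are distinct, and otherwise set all $b_r$ to zero. Put

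$$P^e(C;O,j)=-1+q^{-2}\sum_{i\text{ odd}}\mathbb E[W_{e_{j,i}}\mid e_{j,i}=e].$$

For fixed $e$, each owner contributes the product of two factors. One is $[u,w\in I_{r,C}]\,\mathbb E[a_{r,C}\mid x_u=1,x_w=0]$, which depends only on the row. The other is an average of $b_r$, which depends only on the column. So the rank of $P^e$ is at most one plus the number of owners.

*Step 3: the other terms are negligible.* Let $\gamma$ be good for $\mathcal P$. Suppose that $r$ contributes to $G_e$ in some row, but does not own $e=(u,w)$. Then $\Gamma\cap\bigcup_{C\in\mathcal P}I_{r,C}=\{u,w\}$, so $r$ contributes to no other edge in any row. Its contributions to $G_e^{10}$, summed over the rows, are at most $4b_r(T)\bar\mu_r$.

The sum $\tilde a_{r,C}(\mathbf 0)+\tilde a_{r,C}(\mathbf 1)$ equals $2\mu_{r,C}+2\hat a_{r,C}(\{u,w\})$ if $u,w\in I_{r,C}$. Otherwise it equals $2\mu_{r,C}$, and $|\hat a_{r,C}(\{u,w\})|<\tau\mu_{r,C}$. As $r$ does not own $e$,

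$$\sum_{C\in\mathcal P}\big(\tilde a_{r,C}(\mathbf 0)+\tilde a_{r,C}(\mathbf 1)\big)\ge(1-2\tau)\bar\mu_r\ge\bar\mu_r/2 .$$

By (7), all such contributions total at most $16Nk$. Together with (8), this gives $\sum_e|1+X_e-W_e|\le20k^2$ in every row.

If $\gamma$ is not good for $\mathcal P$, then (1) still gives $|1+X_e-W_e|\le2L+3$. Therefore

$$\mathbb E_e\big|F^e(C;O,j)-P^e(C;O,j)\big|\le20k^2/q^2+(2L+3)n^{-1/3}. \tag{14}$$

The right-hand sides of (13) and (14) add up to at most $2k^{-8}$, and there are at most $k^2$ entries. With probability at least $2/3$, the absolute entries of $F-P^e$ on the submatrix sum to at most $6k^{-6}$. Some $e$ has both this property and at most $N-2$ owners. For this $e$, the matrix $P^e$ is singular. □

**Proof of Proposition 8.** We use the maximal-volume principle [9]. Let $\eta=k^{-3}$. Among the square submatrices $U$ of $F$ of order $K\in\{0,\dots,N\}$, choose one maximizing $|\det U|\,\eta^{-K}$. The empty determinant is one. By (12), some entry of $F$ exceeds $\eta$ in absolute value, so $K\ge1$.

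By maximality, all entries of $U^{-1}$ are at most $1/\eta$ in absolute value. Thus $U$ has distance at least $\eta/K\ge k^{-4}$ from every singular matrix. Lemma 12 gives $K<N$.

Let $\phi(O,j)\in[-1,1]^K$ be column $(O,j)$ of $F$, restricted to the rows of $U$. Let $\sigma(C)$ be row $C$, restricted to the columns of $U$ and multiplied on the right by $U^{-1}$. Cramer's rule and maximality give $\sigma(C)\in[-1,1]^K$.

The difference $F(C;O,j)-\langle\sigma(C),\phi(O,j)\rangle$ is the determinant of $U$ bordered by this row and column, divided by $\det U$. Its absolute value is therefore at most $\eta$. Round the entries of $\sigma(C)$ to multiples of $k^{-4}$. Now $\sigma$ takes at most $k^{5K}$ values, and the difference is at most $2\eta$.

Finally, put $\Delta_O(t_j)=\phi(O,j)-\phi(O,j+1)$, with $\phi(O,k+1)=0$. Sums over intervals telescope, which gives (5). Summation by parts in (12) gives $\langle\sigma(C),\Delta_O(C)\rangle\ge\frac34\delta-2k\eta\ge\delta/2$, which is (6). □

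### 5.3 Few Commodities Cannot Certify Connectivity

We prove Proposition 9. Suppose that $k>(2Kg)^B$. In this subsection, let $N$ be the least power of two with $N\ge(B_0Kg)^7$, where $B_0$ is a large constant. Put

$$h=12K,\qquad\Lambda=\lceil12g\rceil,\qquad s=\lceil384h^2N^8K\ln k\rceil,\qquad\theta=\frac1{800g^2h^4}.$$

Choosing first $B_0$ and then $B$ sufficiently large ensures that

$$(1+\theta)^N>(1+4h^2N)^K, \tag{15}$$

$$3hN^2(\Lambda+1)s\le\sqrt k/(4s). \tag{16}$$

We call $\sigma(C)$ the *color* of $C$. A set $Z$ with $|Z|\le s$ is a *core* of color $\sigma$ if, for every $X\subseteq D$ with $|X|\le\sqrt k/(4s)$, there is a set $V\subseteq D\setminus X$ with $|V|\le s$ and $\sigma(Z\cup V)=\sigma$. We call $V$ a *petal*.

The plan is as follows. If many disjoint petals of a core together form an interval, then (5) forces the core itself to satisfy a weakened form of (6). We construct cores $Z_1,\dots,Z_N$ such that the color of each core has little effect on all later ones. This turns out to require more than $K$ dimensions.

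Fix a color $\sigma$ and a set $Y\subseteq D$ with $|Y|\ge k/2$. For a tuple $P$ of at most $s$ elements of $Y$, complete $P$ to length $s$ by independent uniform elements of $Y$. Let $p(P)$ be the probability that the set of entries has color $\sigma$. Conditioned on this color, the added entries are exchangeable, and each equals $v$ with probability $p(P,v)/(|Y|\,p(P))$.

Part (a) below is the standard passage to a spread family in sunflower arguments (see [1]).

**Lemma 13** *Let $P$ have length at most $s/2$, and let $p(P)\ge k^{-6K}$.*

*(a) Adding at most $h$ elements of $Y$ to the entries of $P$ gives a core of color $\sigma$.*

*(b) Call $v\in Y$ deficient for $P$ if $p(P,v)<(1-1/N)\,p(P)$. At most $k/(8hN^3)$ elements are deficient.*

**Proof.** (a) Choose an extension $Z$ maximizing $p(P,Z)\,k^{-|Z|/2}$, where $|Z|$ is its length. Comparison with the empty extension gives $|Z|\le12K$. Maximality gives $p(P,Z,v)\le\sqrt k\,p(P,Z)$ for all $v$.

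In a random completion of $(P,Z)$ conditioned on color $\sigma$, each added entry thus takes any given value with probability at most $2/\sqrt k$. With probability at least $1/2$, all added entries avoid a given set of size at most $\sqrt k/(4s)$.

(b) The conditioned completion of $P$ has relative entropy $\ln(1/p(P))\le6K\ln k$ with respect to the uniform distribution. Relative entropy with respect to a product measure is superadditive. Each of the at least $s/2$ added entries therefore has relative entropy at most $12K\ln k/s$.

By Pinsker's inequality, the total variation distance of an entry from uniform is at most $\sqrt{6K\ln k/s}\le1/(8hN^4)$. Every deficient element contributes more than $1/(N|Y|)$ to this distance. □

**Proof of Proposition 9.** Take a Hadamard matrix of order $N$. Let $\mathcal H$ consist of the $2N$ subsets of $[N]$ given by the positive entries and by the negative entries of its rows.

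*Step 1: constructing the cores.* Start with $Y_1=D$, and perform stages $j=1,\dots,N$. We shall verify that $|Y_j|\ge k/2$ throughout.

At stage $j$, choose a most likely color $\sigma_j$ of a uniform $s$-tuple from $Y_j$. Let $p_j$ be the function $p$ for $\sigma_j$ and $Y_j$, so that $p_j(\emptyset)\ge k^{-5K}$. Lemma 13(a) gives a core $Z_j\subseteq Y_j$ of color $\sigma_j$, with at most $h$ elements $z_{j,1},z_{j,2},\dots$. Undefined elements $z_{j,a}$ are skipped below.

For $i\le j$, $a\in[h]$ and $H\in\mathcal H$, define the tuple

$$P^j_{i,a,H}=(z_{l,a}:\ i<l\le j,\ l\in H).$$

Obtain $Y_{j+1}$ from $Y_j$ by deleting $Z_j$, and by deleting every element that is deficient for some $P^j_{i,a,H}$ with respect to $p_i$.

A stage appends at most one element to each tuple, and this element is not deficient for it. Hence

$$p_i(P^j_{i,a,H})\ge(1-1/N)^Nk^{-5K}\ge k^{-6K},$$

and Lemma 13 remains applicable. There are at most $2hN^2$ tuples in each stage. All stages together delete at most $Nh+2hN^3\cdot k/(8hN^3)\le k/2$ elements, as required.

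The cores $Z_1,\dots,Z_N$ are disjoint. Let $P_{i,a,H}$ be the set of entries of $P^N_{i,a,H}$. By Lemma 13(a), it extends to a core of color $\sigma_i$ by at most $h$ elements. Including the $Z_i$, we now have a list of at most $3hN^2$ colored cores.

*Step 2: choosing the ordering.* By (16), we can greedily select $\Lambda$ petals for each listed core, so that all petals are disjoint from each other and from all listed cores. Choose an ordering $O$ in which

- the $\Lambda$ petals of each listed core together form an interval, and
- for each $a$, the elements $z_{1,a},\dots,z_{N,a}$ appear consecutively and in this order.

Write $\psi_i(X)=\langle\sigma_i,\Delta_O(X)\rangle$. Let $Z$ be a listed core of color $\sigma_i$. Sum (6) over the $\Lambda$ sets $Z\cup V$, and apply (5) to the union of the petals. This gives

$$\psi_i(Z)\ge\frac1{2g}-\frac3\Lambda\ge\frac1{4g}. \tag{17}$$

Singletons are intervals, so deleting at most $h$ elements from a core gives $\psi_i(P_{i,a,H})\ge-3h$. For complementary sets $H$ and $\bar H$, the sets $P_{i,a,H}$ and $P_{i,a,\bar H}$ partition an interval. Their $\psi_i$-values thus sum to at most 3, and

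$$|\psi_i(P_{i,a,H})-\psi_i(P_{i,a,\bar H})|\le6h+3\le7h .$$

Consider the vector whose $l$th entry is $\psi_i(\{z_{l,a}\})$ if $l>i$ and $z_{l,a}$ is defined, and zero otherwise. We have shown that its inner product with every row of the Hadamard matrix is at most $7h$ in absolute value. By Parseval's identity, its Euclidean norm is at most $7h$. Adding these vectors over $a$ gives

$$\sum_{l>i}\psi_i(Z_l)^2\le49h^4. \tag{18}$$

*Step 3: a determinant argument.* We finish with the elliptical potential argument (see [6]). Put $v_l=\Delta_O(Z_l)\in[-2h,2h]^K$, and let

$$S_i=\mathrm{Id}+\sum_{l>i}v_lv_l^{\top},\qquad i=0,\dots,N .$$

By (18), $\sigma_i^\top S_i\sigma_i\le K+49h^4\le50h^4$. By (17) and Cauchy–Schwarz,

$$v_i^\top S_i^{-1}v_i\ge\frac{\langle\sigma_i,v_i\rangle^2}{\sigma_i^\top S_i\sigma_i}\ge\theta .$$

Since $\det S_{i-1}=(1+v_i^\top S_i^{-1}v_i)\det S_i$, we get $\det S_0\ge(1+\theta)^N$. On the other hand, $S_0$ is positive definite with diagonal entries at most $1+4h^2N$. Hence $\det S_0\le(1+4h^2N)^K$, which contradicts (15). □

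## 6 CONCLUSIONS

We have shown that the conflict between size and strength observed in [2] is unavoidable in the worst case, even when costs are symmetric. For MEMP on networks with at least a fixed power of $k$ links, no formulation with polylogarithmic gap can always be smaller than **F2** by more than a polylogarithmic factor. For the undirected Steiner tree problem, formulations of nearly linear size have polynomial gap, although a factor of two is attainable in nearly linear time. The proof also explains the role of multi-commodity flows: a flow system can be extracted from any small formulation, whatever its variables mean.

Several questions remain. Our exponent $\kappa$ is very small, and the constant $A$ is large. We have not optimized either. In particular, we do not know whether the Steiner tree problem needs $k^{1-o(1)}$ commodities for constant gap. A sharp form of Proposition 9 would show whether the factor $k$ in Theorem 7 is due to the wireless multicast advantage, or to connectivity alone. It would also be of interest to treat broadcasting, where there are no relay nodes to choose at random, and Euclidean power requirements.
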